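# Absence of arbitrage replaces changepoint sparsity: minimax estimation in option panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call options with a common expiry are quoted with noise at $n$ strikes on $T$ dates. Existing nonparametric methods pool the dates by assuming that the price function changes rarely or smoothly. We show that absence of dynamic arbitrage is enough, although it allows prices to move or jump on every date. For the price function we find the exact asymptotic minimax risk of real-time estimation over all martingale markets. A quantile filter attains it without knowing the dynamics or the error distribution. For the risk-neutral distribution, the minimax rate is $(nT)^{-1/5}$, the same as if the market never moved. For a density with a Lipschitz derivative it is again the static rate, $(nT)^{-2/9}$. We also determine the rates under risk premia and changepoints: one unit of attainable logarithmic growth costs as much as one changepoint, up to constants.

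## 1. Introduction

Estimating an arbitrage-free price function from the quotes of one date is a standard shape-constrained regression problem [1]. Its derivatives, the risk-neutral distribution and density, converge slowly, so one would like to use many dates. This is usually justified by an assumption on the dynamics. The pricing function is taken to be a fixed function of observed state variables [2], to vary smoothly in time [9], or to be constant between a few changepoints.

The last approach is that of Maciak [15], who builds on [7, 21] and combines a quantile fused LASSO with static no-arbitrage constraints. His consistency theorem keeps both $T$ and the spline basis fixed, so it does not measure what pooling achieves. Moreover, traded prices are not piecewise constant.

We ask how accurately an option panel can be estimated when financial theory supplies the only restriction on the dynamics: prices are martingales under a pricing measure. Write $N=nT$. There are two answers.

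* **Prices.** For $T\gg n$, the minimax mean squared error in real time is asymptotic to
$$\frac{\sqrt{\tau(1-\tau)}}{f_0}\,\frac{\kappa}{\sqrt N}.$$
Here $\tau$ is the quantile level, $f_0$ is the smallest admissible error density at zero, and $\kappa$ is the Gaussian width of the set of arbitrage-free curves (Theorem 1).
* **Distributions and densities.** Below an explicit smoothness threshold, the movement of the market costs only a constant factor. The minimax rate is that of $N$ observations of one fixed curve (Theorem 2).

Several tools have precedents. The filter uses the random playout method of online learning [8, 22]. Its potential function is related to the maximal variation of martingales [16, 18] and to models of informed trading [3, 10]. Vovk [24] derived filtering bounds from regret bounds by using the regularity of diffusion paths. We instead compare with one fixed curve, the terminal one, and need no path regularity.

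The order $N^{-1/2}$ is classical for filtering a known diffusion [20]. Our least favourable markets are smoothed Bass martingales [4]. Bass martingales were recently shown to be the hardest to code among martingales with given initial and terminal laws [5], a result close in spirit to our first lower bound.

Theorem 2 uses local medians [6], soft thresholding [11], separate resolutions in the two variables [17], and functionally generated portfolios [12, 19]. To my knowledge, neither the exact minimax risk nor the static rates under martingale dynamics were known.

Section 2 gives the model. Section 3 treats the price function, and Section 4 treats its derivatives and changepoints. The proofs are in the appendices.

## 2. Panel data model without arbitrage

We observe
$$Y_{ti}=C_t(x_i)+\varepsilon_{ti},\qquad x_i=i/n,\quad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$
Interest rates are zero and the strike range is rescaled to $[0,1]$. An estimator works in *real time* if $\widehat C_t$ uses only the quotes up to date $t$.

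**Static restrictions.** Let $\mathcal C$ be the set of convex, non-increasing, 1-Lipschitz functions $[0,1]\to[0,1]$. The risk-neutral distribution function is $1+C'$, and the density, when it exists, is $C''$.

Put $\mathcal C_2=\mathcal C$. For $s>2$, $r=\lceil s\rceil-1$ and a fixed $B>0$, put
$$\mathcal C_s=\{C\in\mathcal C:\ |C^{(r)}(x)-C^{(r)}(y)|\le B|x-y|^{s-r}\text{ for all }x,y\}.$$
Thus $s=2$ imposes no smoothness assumption.

**Dynamic restrictions.** Let $\Theta\subset\mathcal C$ be convex and closed in the uniform norm. A *market* is a law $P$ of $(C_1,\dots,C_T)$ on $\Theta^T$. It belongs to $\mathcal P(\Theta,H,K)$ if there are a set $\mathcal A$ of at most $K$ dates and a law $Q$ on $\Theta^T$ such that
$$\mathrm{KL}(P\|Q)\le H,\qquad \mathbb E_Q[C_{t+1}\mid C_1,\dots,C_t]=C_t\quad(t<T,\ t\notin\mathcal A). \tag{2}$$
The statistician knows none of $P$, $Q$ and $\mathcal A$.

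The class $\mathcal P(\Theta,0,0)$ consists of all martingales with values in $\Theta$. The class $\mathcal P(\Theta,0,K)$ contains the piecewise constant panels of [15].

The parameter $H$ allows for risk premia. In an arbitrage-free market with finitely many states, the least value of $\mathrm{KL}(P\|Q)$ over equivalent martingale measures is the largest expected logarithm of wealth attainable from unit capital [14]. For scale, a diffusion with annual Sharpe ratio one, followed for a month, gives $H=1/24$. The upper bounds use $H$ only through the entropy inequality
$$\mathbb E_P\log X\le \mathrm{KL}(P\|Q)+\log\mathbb E_QX,\qquad X\ge0. \tag{3}$$

**Assumptions.** Fix $\tau\in(0,1)$ and put $v=\sqrt{\tau(1-\tau)}$. Fix also $0<f_0\le f_1$ and $b\ge f_0/v^2$.

**(A1)** Given any price path and the earlier errors, $\varepsilon_{t1},\dots,\varepsilon_{tn}$ are independent. Their conditional laws depend only on $C_1,\dots,C_t$ and the earlier errors. Each law puts mass $\tau$ on $(-\infty,0)$ and has a density satisfying $f_0e^{-b|u|}\le f(u)\le f_1$ for $|u|\le1$.

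**(A2)** The errors are i.i.d. and independent of the market. Their density has finite Fisher information, and $\mathbb E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$.

**(A3)** $T\le n^3$.

Theorem 1 uses (A1), which allows heteroscedasticity and needs no moments. Theorem 2 uses (A2). Both cover Cauchy errors. Assumption (A3) keeps the effect of the strike grid negligible.

## 3. Option price function: the exact minimax risk

Let $W$ be a standard Brownian motion, and define
$$\kappa(\Theta)=\mathbb E\sup_{C\in\Theta}\int_0^1C\,dW,\qquad \int_0^1C\,dW=C(1)W(1)-\int_0^1C'W.$$
We measure the loss by
$$\mathcal L=\frac1N\sum_{t,i}\big(\widehat C_t(x_i)-C_t(x_i)\big)^2.$$

Let $\Theta_n=\{(C(x_i))_{i\le n}:C\in\Theta\}$ and $\Psi(y)=\max_{\theta\in\Theta_n}\langle\theta,y\rangle$. Let $\xi,\xi_1,\xi_2,\dots$ be independent vectors with i.i.d. coordinates distributed as $\tau-\mathrm{Bernoulli}(\tau)$. Let $Z$ be an independent standard normal vector. Put
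$$U_t(y)=\mathbb E\,\Psi\big(y+\xi_{t+1}+\dots+\xi_T+\sqrt{T_0}\,Z\big),\qquad T_0=T^{3/4}n^{1/4}.$$
Starting from $R_0=0$, the *quantile filter* is
$$m_t=\nabla U_{t-1}(R_{t-1}),\qquad \psi_{ti}=\tau-\mathbf 1\{Y_{ti}<m_{ti}\},\qquad R_t=R_{t-1}+\psi_t. \tag{4}$$
In words, one adds simulated future quantile scores to the past scores, finds the arbitrage-free curve best aligned with the total, and averages over the simulations. In particular, $m_t\in\Theta_n$.

A final safeguard handles large jumps. Put $\delta=n^{-1/4}$, and let $\widetilde m_{ti}$ be the sample $\tau$-quantile of $\{Y_{tl}:|x_l-x_i|\le\delta/2\}$. Clip each $m_{ti}$ to $[\widetilde m_{ti}-\delta,\widetilde m_{ti}+\delta]$, and let $\widehat C_t\in\Theta$ be a least squares fit to the clipped values. This step does not feed back into (4).

**Theorem 1.** *Let $\Theta\subset\mathcal C$ be closed and convex, with more than one element. Let $n\to\infty$ and $T/n\to\infty$ under (A3).*

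*(a) Take the infimum over real-time estimators, and the supremum over $\mathcal P(\Theta,0,0)$ and all errors satisfying (A1). Then*
$$\inf\sup\mathbb E\,\mathcal L=(1+o(1))\,\frac{v\,\kappa(\Theta)}{f_0\sqrt{nT}}.$$
*The estimator above attains this risk.*

*(b) The same estimator satisfies, uniformly over $H\ge0$, $\mathcal P(\Theta,H,0)$ and (A1),*
$$\exp(\mathbb E\log\mathcal L)\le(1+o(1))\,e^H\,\frac{v\,\kappa(\Theta)}{f_0\sqrt{nT}}.$$

The estimator uses only $\Theta$, $\tau$, $n$ and $T$. It needs neither a volatility nor a noise level.

If the terminal asset price lies in the strike range, then $\Theta=\{C\in\mathcal C:C(1)=0\}$. This is the closed convex hull of the payoffs $x\mapsto(y-x)_+$, $y\in[0,1]$. The constant is then the expected maximum of integrated Brownian motion:
$$\kappa=\mathbb E\max_{0\le y\le1}\int_0^yW(x)\,dx\in[0.230,\ 0.266].$$
The two bounds come from $\mathbb E(\int_0^1W)_+$ and $\mathbb E\int_0^1W_+$.

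## 4. Risk-neutral distribution, risk premia and changepoints

For $\nu\in\{0,1,2\}$ with $\nu<s$, consider the minimax risk
$$\mathcal R_\nu=\inf_{\widehat C}\ \sup_{P\in\mathcal P(\mathcal C_s,H,K)}\ \frac1T\sum_{t=1}^T\mathbb E\big\|\widehat C_t^{(\nu)}-C_t^{(\nu)}\big\|_{L^1[0,1]}.$$
The infimum now includes estimators that use future quotes. For $\nu=1$ the loss is the Wasserstein distance between the risk-neutral laws, clipped to the strike range. Put
$$L=\max\Big\{1,\frac{T}{1+H+K}\Big\},\qquad \gamma=\frac{2s-1-4\nu}{4}.$$

**Theorem 2.** *Assume (A2) and (A3). Let $s\ge2$ and $n\ge n_0$. For all $H\ge0$ and all integers $K\ge0$,*
$$\mathcal R_\nu\asymp\begin{cases}(nL)^{-(s-\nu)/(2s+1)},& s<2\nu+\tfrac12,\\[4pt] (nL)^{-1/4}\min\{1,L/n\}^{\gamma/(2s+1)},& s>2\nu+\tfrac12.\end{cases}$$
*For $s=2\nu+\frac12$, the risk lies between constant multiples of $(nL)^{-1/4}$ and $(nL)^{-1/4}\log n$. The constants and $n_0$ depend only on $s$, $B$ and the error law. The upper bounds are attained in real time by estimators with values in $\mathcal C_s$.*

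For bounded $H+K$ we have $L\asymp T$. The table compares the resulting rates with the classical rates for a fixed curve [23].

| Target | One date | $T$ dates, fixed curve | $T$ dates, no arbitrage |
|---|---|---|---|
| Price ($s=2$, $T\ge n$) | $n^{-2/5}$ | $N^{-2/5}$ | $N^{-1/4}$ |
| Distribution ($s=2$) | $n^{-1/5}$ | $N^{-1/5}$ | $N^{-1/5}$ |
| Density ($s=4$) | $n^{-2/9}$ | $N^{-2/9}$ | $N^{-2/9}$ |

The reason for the last two rows is that the fine features of the curve are prices of narrow spreads. These prices are small on average and are themselves martingales, so they cannot cross their typical range many times. They can be averaged over long periods, while coarse features are followed with short windows.

The next lemma makes this precise. For a sequence $(y_t)$, let $A_qy_t$ be the mean of its last $2^q$ values, up to and including $y_t$.

**Lemma 1.** *Let $u:\Theta\to\mathbb R^d$ be continuous and linear, with $d^{-1}\sum_k|u_k(C)|\le B_1$ on $\Theta$. Write $u_t=u(C_t)$. If $P\in\mathcal P(\Theta,H,K)$ and $2^{q+1}\le T$, then*
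$$\frac1{dT}\sum_{t=2^{q+1}}^T\sum_{k=1}^d\mathbb E_P|A_qu_{tk}-A_{q+1}u_{tk}|^{4/5}\le c(B_1)\Big(\frac{2^q(1+H+K)}T\Big)^{2/5}.$$

The bound does not depend on $d$. Using an exponent below one is essential for this, because the $\ell_1$ variation of a martingale of probabilities can carry a factor $\sqrt{\log d}$ [18].

The estimator is built in four steps.

1. **Local medians.** Fix an odd $m$ with $\alpha(m+1)>4$. Form $\lfloor n/m\rfloor$ consecutive groups of $m$ strikes, with centres $z_l$. Let $X_{tl}$ be the median quote in group $l$, minus $a=\mathbb E\,\mathrm{med}(\varepsilon_1,\dots,\varepsilon_m)$. The constant $a$ vanishes for symmetric errors and plays no role when $\nu\ge1$.

2. **Scales in the strike.** Put $h_j=2^{-j}$ and $\sigma_j^2=(nh_j^{2s+1})^{-1}$. Let $J$ be the largest $j$ with $\sigma_j^2\le L$. Let $P_j$ be the least squares fit, at the points $z_l$, by piecewise polynomials of degree $r=\lceil s\rceil-1$ on the dyadic intervals of length $h_j$. With $P_{-1}=0$, write
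$$(P_j-P_{j-1})y=h_j^s\sum_ku^j_k(y)\,e_{jk}.$$
The $e_{jk}$ are the $(r+1)2^j$ functions $((x-\min I)/h_j)^p\,\mathbf 1_I(x)$, for these intervals $I$ and $0\le p\le r$.

3. **Thresholding in time.** Let $w_j=2^{q_j}$ be the largest power of two not exceeding $\max\{1,\sigma_j\sqrt L\}$. Put $\varrho_j=\sigma_j/\sqrt{w_j}$ and $\lambda_{jq}=\varrho_j2^{3(q_j-q)/2}$. For $y_t=u_k^j(X_t)$ and $t\ge w_j$, set
$$\widehat u^j_{tk}=A_{q_j}y_t+\sum_{q=0}^{q_j-1}\mathrm{soft}\big(A_qy_t-A_{q+1}y_t;\ \lambda_{jq}\big),$$
where $\mathrm{soft}(y;\lambda)=\mathrm{sign}(y)(|y|-\lambda)_+$. For $t<w_j$, set $\widehat u^j_{tk}=0$.

4. **Shape constraints.** Put $\widetilde C_t=\sum_{j\le J}h_j^s\sum_k\widehat u^j_{tk}e_{jk}$. Choose $\widehat C_t\in\mathcal C_s$ to minimize $\|\widehat C_t^{(\nu)}-\widetilde C_t^{(\nu)}\|_1$. Piecewise polynomials are always differentiated piecewise.

If $H+K$ is bounded, one may use $L=T$ in these steps. This changes only the constant.

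## 5. Conclusion

Pooling an option panel over time does not require a piecewise constant or smoothly varying market. Absence of arbitrage, with a bounded risk premium, already gives the fixed-curve rate for the risk-neutral distribution. For the price function, the movement of the market has a cost, which Theorem 1 determines exactly for martingales.

All losses here are averaged over dates. The exact constant for estimators that use future quotes is not determined. Adaptation to an unknown $s$, or to an unknown and growing $H+K$, is not treated.

## Appendix A. Proof of Theorem 1

Here $|\cdot|$ is the Euclidean norm.

### A.1. Upper bound

Put $\theta_t=(C_t(x_i))_i$ and $e_t=\theta_t-m_t\in[-1,1]^n$. Let $\mathcal F_t$ be generated by $C_1,\dots,C_t$ and the errors before date $t$. Put $p_t=\mathbb E[\psi_t\mid\mathcal F_t]$. By (A1), $p_{ti}$ has the sign of $e_{ti}$, and
$$f_0e^{-b}|e_{ti}|\le|p_{ti}|\le f_1|e_{ti}|,\qquad p_{ti}e_{ti}\ge f_0e^{-2b\delta}\min\{|e_{ti}|,2\delta\}^2. \tag{5}$$

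**Size of the potential.** For $y\in\mathbb R^n$ let $X_y(x)=\sum_{i\le nx}y_i$. Summation by parts gives
$$\Psi(y)=\sup_{C\in\Theta}\Big\{C(1)X_y(1)-\int_0^1C'X_y\Big\}.$$
This is a 2-Lipschitz functional of $X_y$ in the uniform norm. The formula also gives $\mathbb E\Psi(Z)\le2\sqrt n$.

For $y=\xi_1+\dots+\xi_T$, the process $X_y$ is the partial sum process of $N$ i.i.d. variables, sampled on a grid of mesh $1/n$. Donsker's theorem applies, and Doob's inequality gives uniform integrability. Since $T_0/T\to0$,
$$U_0(0)\le\mathbb E\Psi(\xi_1+\dots+\xi_T)+2\sqrt{nT_0}=(v\kappa(\Theta)+o(1))\sqrt N. \tag{6}$$

**Curvature of the potential.** The function $y\mapsto\mathbb E\Psi(y+\sqrt{T_0}Z)$ is smooth and convex. Since $\nabla\Psi\in\Theta_n$ almost everywhere, Gaussian integration by parts shows that its Laplacian equals
$$T_0^{-1/2}\,\mathbb E\langle\nabla\Psi(y+\sqrt{T_0}Z),Z\rangle\le T_0^{-1/2}\,\mathbb E\Psi(Z).$$
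Hence each $\nabla^2U_t$ is positive semidefinite, with trace at most $\beta=2(n/T)^{3/8}\to0$.

**One step.** A centred variable supported in an interval is dominated in convex order by the centred law on the two endpoints. For vectors with independent coordinates, this can be applied one coordinate at a time.

Condition on $\mathcal F_t$. The variables $\psi_{ti}-p_{ti}$ are independent and centred, with values $\tau-p_{ti}$ and $\tau-1-p_{ti}$. They lie in $[\lambda(\tau-1),\lambda\tau]$ for $\lambda=1+\|p_t\|_\infty/v^2$. Therefore
$$\mathbb E[U_t(R_t)\mid\mathcal F_t]\le g(\lambda),\qquad g(c)=\mathbb E_\xi\,U_t(R_{t-1}+p_t+c\,\xi).$$

The function $g$ is convex, and $g(1)\ge g(0)$ by Jensen's inequality. With $\Lambda=1+v^{-2}\ge\lambda$, this gives
$$g(\lambda)-g(1)\le\|p_t\|_\infty\,\big(g(\Lambda)-g(0)\big).$$
Each coordinate of $\xi$ is dominated in convex order by a random sign, and hence by $\sqrt{\pi/2}$ times a standard normal variable. The heat equation and the trace bound then give $g(\Lambda)-g(0)\le\pi\Lambda^2\beta/4\le\Lambda^2\beta$.

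Finally, $g(1)=U_{t-1}(R_{t-1}+p_t)$. Taylor's formula yields
$$\mathbb E[U_t(R_t)\mid\mathcal F_t]\le U_{t-1}(R_{t-1})+\langle m_t,p_t\rangle+\tfrac\beta2|p_t|^2+\Lambda^2\beta\|p_t\|_\infty. \tag{7}$$

**The martingale property.** By (A1), the errors up to date $t$ are conditionally independent of the future prices, given $C_1,\dots,C_t$. Hence
$$\mathbb E\langle\theta_T,\psi_t\rangle=\mathbb E\langle\theta_t,\psi_t\rangle=\mathbb E\langle\theta_t,p_t\rangle.$$
Since $U_T\ge\Psi$,
$$\mathbb EU_T(R_T)\ge\mathbb E\langle\theta_T,R_T\rangle=\sum_t\mathbb E\langle\theta_t,p_t\rangle.$$
Sum (7) over $t$ and use $|p_t|^2\le f_1\langle p_t,e_t\rangle$. We obtain
$$(1-\beta f_1/2)\sum_t\mathbb E\langle p_t,e_t\rangle\le U_0(0)+\Lambda^2f_1\beta\sum_t\mathbb E\|e_t\|_\infty. \tag{8}$$

The difference of two curves in $\mathcal C$ is 1-Lipschitz. So at least $n\|e_t\|_\infty/2$ coordinates of $e_t$ have modulus at least $\|e_t\|_\infty/2$. It follows that $\|e_t\|_\infty\le2(|e_t|^2/n)^{1/3}$.

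Put $\rho=N^{-1}\sum_t\mathbb E|e_t|^2$. Since $\beta T\le2N^{5/8}$, the last term of (8) is $O(N^{5/8}\rho^{1/3})$. By (5) and (6),
$$N\rho\lesssim\sqrt N+N^{5/8}\rho^{1/3},$$
so $\rho=O(N^{-1/2})$. The last term of (8) is therefore $O(N^{11/24})$, and
$$\sum_t\mathbb E\langle p_t,e_t\rangle\le(v\kappa(\Theta)+o(1))\sqrt N. \tag{9}$$

**The safeguard.** The quantile $\widetilde m_{ti}$ uses at least $n\delta/2$ conditionally independent quotes. Each falls below $\theta_{ti}+\delta$ with probability at least $\tau+f_0e^{-b}\delta/2$. Each falls below $\theta_{ti}-\delta$ with probability at most $\tau-f_0e^{-b}\delta/2$. Hoeffding's inequality gives
$$\mathbb P(\|\widetilde m_t-\theta_t\|_\infty>\delta)\le2n\exp(-cn^{1/4}),$$
which is $o(N^{-1/2})$ by (A3).

Outside this event, the clipped value has error at most $\min\{|e_{ti}|,2\delta\}$. Projection onto $\Theta_n$ does not increase the Euclidean error. On the event itself, each final error is at most one. Now (5) and (9) give the upper bound in (a).

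For (b), attach the same conditional error laws to $P$ and $Q$. This preserves their relative entropy. Apply (3) with $X=\mathcal L$, and use (a) under $Q$.

### A.2. Lower bound

Take i.i.d. errors with density $f_0\exp(-f_0\rho_\tau(u)/v^2)$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. They satisfy (A1). Their Fisher information is $\sigma^{-2}$, where $\sigma=v/f_0$.

**The market.** Fix $\eta>0$. By separability and monotone convergence, there are $g_1,\dots,g_M\in\Theta$ with
$$\mathbb E\max_k\int g_k\,dW\ge\kappa(\Theta)-\eta.$$
Identify their span with $\mathbb R^d$ through an $L^2$-orthonormal basis. Define
$$\Gamma(y)=\frac{\sum_kg_k\exp(c\langle g_k,y\rangle)}{\sum_k\exp(c\langle g_k,y\rangle)}.$$
This map takes values in the convex hull of the $g_k$. Its derivatives of all orders are bounded, and its Jacobian is symmetric and positive semidefinite. Fix $c$ so large that $\mathbb E\langle\Gamma(Z),Z\rangle\ge\kappa(\Theta)-2\eta$, where now $Z\sim N(0,I_d)$.

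Let $\mathbf W$ be a $d$-dimensional Brownian motion. Put
$$C_t=\mathbb E[\Gamma(\mathbf W_1)\mid\mathbf W_{t/T}],\qquad \Sigma_t=\mathbb E[\nabla\Gamma(\mathbf W_1)\mid\mathbf W_{t/T}].$$
Then $(C_t)$ is a martingale in $\Theta$. The matrix $\Sigma_t$ is the Jacobian of $C_t$ with respect to $\mathbf W_{t/T}$, and it is a bounded Lipschitz function of $(t/T,\mathbf W_{t/T})$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\Sigma_t=\mathbb E\langle\Gamma(Z),Z\rangle\ge\kappa(\Theta)-2\eta. \tag{10}$$

On this fixed finite-dimensional space, the mean square over the strikes is $1+o(1)$ times the squared Euclidean norm. By projection, it suffices to consider estimators in the convex hull of the $g_k$, with loss $|\widehat C_t-C_t|^2$.

**The information bound.** We use the van Trees argument [13] in one direction at a time. Put $\ell=\lceil(T/n)^{3/4}\rceil$, fix $t>\ell$, and let $t_0=t-\ell$. Condition on the Brownian path and the errors up to date $t_0$.

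Let $u$ be a unit eigenvector of $\Sigma_{t_0}$ with eigenvalue $\lambda\ge\eta/d$. Put
$$\omega=\frac\lambda\sigma\sqrt{\frac nT},\qquad\zeta_k=e^{-\omega(\ell-k)}-e^{-\omega\ell},\quad0\le k\le\ell.$$
We have $\omega\to0$, $\omega\ell\to\infty$ and $\ell/T\to0$. Therefore, uniformly in $t$ and in the conditioning,
$$\zeta_\ell\to1,\qquad\sum_k(\zeta_k-\zeta_{k-1})^2\sim\frac\omega2,\qquad\sum_k\zeta_k^2\sim\frac1{2\omega},\qquad\max_{k\le\ell}\mathbb E\|\Sigma_{t_0+k}-\Sigma_{t_0}\|^2\to0.$$

Consider the joint density of the next $\ell$ Brownian increments and the quotes on those dates. Let $D$ be its logarithmic derivative in the direction that moves each $\mathbf W_{(t_0+k)/T}$ by $\zeta_ku$, with the quotes held fixed. The contributions of the prior and the likelihood to $D$ are uncorrelated, so
$$\mathbb ED^2=T\sum_k(\zeta_k-\zeta_{k-1})^2+(1+o(1))\frac n{\sigma^2}\sum_k\zeta_k^2\,\mathbb E|\Sigma_{t_0+k}u|^2\sim\frac{\lambda\sqrt N}\sigma.$$
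The estimator is a bounded function of the quotes up to date $t$. Integration by parts thus gives
$$\mathbb E\big[\langle u,\widehat C_t-C_t\rangle D\big]=\zeta_\ell\,\mathbb E\langle u,\Sigma_tu\rangle\sim\lambda.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\langle u,\widehat C_t-C_t\rangle^2\ge(1-o(1))\,\sigma\lambda/\sqrt N.$$

Sum over an orthonormal eigenbasis. The omitted eigenvalues total at most $\eta$. Remove the conditioning, apply (10), and average over $t>\ell$. This gives
$$\liminf\sqrt N\,\inf\sup\mathbb E\mathcal L\ge\sigma(\kappa(\Theta)-3\eta).$$
Letting $\eta\downarrow0$ completes the proof. $\square$

## Appendix B. Proofs of Lemma 1 and Theorem 2

### B.1. Proof of Lemma 1

Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=(1+|x|)^{-3/2}$. Then $|\Phi'|\le2$ and $0\le\Phi(x)\le2|x|$. The divergence
$$D(y,x)=\Phi(y)-\Phi(x)-\Phi'(x)(y-x)$$
is convex in $y$ and satisfies
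$$\frac{(y-x)^2}{2(1+|x|+|y|)^{3/2}}\le D(y,x)\le4|y-x|. \tag{11}$$

Put $\Delta(t',t)=d^{-1}\sum_kD(u_{t'k},u_{tk})\in[0,8B_1]$. We first show that, for any deterministic dates $t_0<\dots<t_M$,
$$\sum_{i=1}^M\mathbb E_P\Delta(t_i,t_{i-1})\lesssim1+H+K. \tag{12}$$

Write $\Delta_i=\Delta(t_i,t_{i-1})$, and set
$$V_i=3B_1-\frac1d\sum_k\Phi(u_{t_ik})\in[B_1,3B_1],\qquad g_i=\frac1d\sum_k\Phi'(u_{t_{i-1}k})(u_{t_ik}-u_{t_{i-1}k}).$$
Then $V_{i-1}-g_i=V_i+\Delta_i>0$. Let $\mathcal I$ be the set of $i$ for which $[t_{i-1},t_i)$ does not meet $\mathcal A$. The product
$$X=\prod_{i\in\mathcal I}\Big(1-\frac{g_i}{V_{i-1}}\Big)=\prod_{i\in\mathcal I}\frac{V_i}{V_{i-1}}\Big(1+\frac{\Delta_i}{V_i}\Big)$$
is the wealth of a trading strategy. Each factor has conditional mean one under $Q$, so $\mathbb E_QX=1$. By (3), $\mathbb E_P\log X\le H$.

The ratios $V_i/V_{i-1}$ telescope over at most $K+1$ runs. Since $\Delta_i/V_i\le8$,
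$$\log X\ge-(K+1)\log3+c\sum_{i\in\mathcal I}\Delta_i.$$
The indices outside $\mathcal I$ contribute at most $8B_1K$ to the sum in (12). This proves (12).

Applying (12) to each residue class modulo $\ell$ gives
$$\sum_{t\le T-\ell}\mathbb E_P\Delta(t+\ell,t)\lesssim\ell(1+H+K).$$
Let $t_-=t-2^{q+1}+1$, and let $\bar u_t$ be either $A_qu_t$ or $A_{q+1}u_t$. In both cases, $\bar u_t$ is an average of $u_{t_-+\ell}$ over a fixed set of lags $0\le\ell<2^{q+1}$. Convexity of $D$ in its first argument gives
$$\frac1{dT}\sum_{t,k}\mathbb E_PD(\bar u_{tk},u_{t_-k})\lesssim\frac{2^q(1+H+K)}T.$$

By (11),
$$|y-x|^{4/5}\le(2D(y,x))^{2/5}(1+|x|+|y|)^{3/5}.$$
Apply Hölder's inequality over $(t,k)$ and the probability space. The average of $1+|\bar u_{tk}|+|u_{t_-k}|$ is at most $1+2B_1$. We obtain the asserted bound for $\bar u_t-u_{t_-}$, for both choices of $\bar u_t$. Subadditivity of $|\cdot|^{4/5}$ finishes the proof. $\square$

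### B.2. Upper bound in Theorem 2

Write $\|y\|_*=n^{-1}\sum_l|y_l|$. For a function, take $y_l$ to be its value at $z_l$.

**Local medians.** Given the market, we claim that
$$X_{tl}=C_t(z_l)+b_{tl}+\chi_{tl},\qquad\|b_t\|_*\lesssim n^{-2}, \tag{13}$$
where the $\chi_{tl}$ are independent and centred, with uniformly bounded variances.

We have $\mathbb P(|\mathrm{med}\,\varepsilon|>x)\le2^m\mathbb P(|\varepsilon|>x)^{(m+1)/2}$, so the median of $m$ errors has finite variance. The median is 1-Lipschitz in the maximum norm, and the variance bound follows.

For the bias, put $G(c)=\mathbb E\,\mathrm{med}(c+\varepsilon)-a$ for $c\in\mathbb R^m$. Then $\partial_iG(c)$ is the probability that the $i$th entry is the median. It equals $1/m$ at $c=0$.

Finite Fisher information implies $\int|f'|<\infty$. Hence the laws of $c+\varepsilon$ and $\varepsilon$ are within $O(\|c\|_\infty)$ in total variation, and $\partial_iG(c)=1/m+O(\|c\|_\infty)$. Translation equivariance now gives
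$$|G(c)-\bar c|\lesssim\max_i|c_i-\bar c|^2,$$
where $\bar c$ is the mean of the $c_i$.

For the prices in one group, the right side is $O(n^{-2})$. Also, $|\bar c-C_t(z_l)|$ is at most $m/n$ times the increase of $C_t'$ over that group. These increases total at most one, which proves (13).

**Scales in the strike.** By (A3), $h_J\ge(nL)^{-1/(2s+1)}\ge n^{-4/5}$. Each dyadic interval in use therefore contains a number of equally spaced points $z_l$ that tends to infinity. The normalized Gram matrices of the local monomials converge uniformly to a fixed invertible matrix.

Consequently, each $h_j^su_k^j(y)$ is a combination of $O(nh_j)$ entries of $y$, with weights $O(1/(nh_j))$. At a given level, each entry of $y$ appears in $O(1)$ coefficients. The same holds for the coefficients of $P_jy$. Writing $\operatorname{avg}_k$ for the average over $k$, we get
$$\operatorname{avg}_k|u_k^j(y)|\lesssim h_j^{-s}\|y\|_*,\qquad\|(P_jy)^{(\nu)}\|_1\lesssim h_j^{-\nu}\|y\|_*,\qquad\operatorname{Var}u_k^j(\chi_t)\lesssim\sigma_j^2. \tag{14}$$

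For $C\in\mathcal C_s$ there is a piecewise polynomial $\pi_j$ at level $j$ with
$$\|C-\pi_j\|_*\lesssim h_j^s,\qquad\|C^{(\nu)}-\pi_j^{(\nu)}\|_1\lesssim h_j^{s-\nu}.$$
For $s>2$, use Taylor polynomials. For $s=2$, use chords. On an interval $I$, the errors of the chord and of its slope are at most $h_j\operatorname{osc}_IC'$ and $\operatorname{osc}_IC'$, and these oscillations total at most one.

For $j\ge1$ we have $(P_j-P_{j-1})\pi_{j-1}=0$, and at $j=0$ the curve itself is bounded. Also $P_J\pi_J=\pi_J$. Hence (14) gives, uniformly on $\mathcal C_s$,
$$\operatorname{avg}_k|u_k^j(C)|\le B_1,\qquad\|(C-P_JC)^{(\nu)}\|_1\lesssim h_J^{s-\nu}. \tag{15}$$

**Thresholding.** We show that
$$\frac1T\sum_t\operatorname{avg}_k\mathbb E|\widehat u^j_{tk}-u^j_k(C_t)|\lesssim\varrho_j+h_j^{-s}n^{-2}\log n. \tag{16}$$
Soft thresholding is 1-Lipschitz, and $q_j=O(\log n)$. By (13) and (14), the bias $b_t$ contributes at most the second term. We omit it from now on.

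If $w_j=1$, the first term follows from (14). Suppose $w_j\ge2$. Then $w_j\le\sigma_j\sqrt L\le L$, so $L=T/(1+H+K)$ and $w_j/L\le\varrho_j^2$. The dates $t<w_j$ contribute at most
$$B_1w_j/T\le B_1\sqrt{w_j/L}\le B_1\varrho_j.$$

For the other dates, put $u_t=u^j(C_t)$ and use the identity
$$u_t=A_{q_j}u_t+\sum_{q<q_j}(A_qu_t-A_{q+1}u_t).$$
The noise in the first term has standard deviation $O(\varrho_j)$. For the remaining terms we use
$$|\mathrm{soft}(\theta+z;\lambda)-\theta|\le\min\{|\theta|,2\lambda\}+(|z|-\lambda)_+\le|\theta|^{4/5}(2\lambda)^{1/5}+\frac{z^2}{4\lambda}.$$
The first inequality follows by clipping $z$ to $[-\lambda,\lambda]$.

Put $i=q_j-q$. At level $q$, the noise has variance $O(\varrho_j^22^i)$ and the threshold is $\varrho_j2^{3i/2}$. By Lemma 1 and (15), the average of $\mathbb E|\theta|^{4/5}$ is $O((\varrho_j^22^{-i})^{2/5})$. This level therefore contributes
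$$O\big(\varrho_j(2^{-i/10}+2^{-i/2})\big).$$
Summing over $i$ proves (16).

**Summation over scales.** Step 4 at most doubles the error, and $\|e_{jk}^{(\nu)}\|_1\lesssim h_j^{1-\nu}$. The bias terms in (16) total $O(h_J^{-\nu}n^{-2}\log^2n)$. This is $O(h_J^{s-\nu})$, because $h_J^s\ge n^{-2+2/(2s+1)}$.

Moreover, $\varrho_j\asymp\min\{\sigma_j,(\sigma_j^2/L)^{1/4}\}$ and $\varrho_J\asymp1$. Thus $\mathcal R_\nu\lesssim\sum_{j\le J}a_j$, where
$$a_j=h_j^{s-\nu}\varrho_j\asymp\min\big\{(nh_j^{2\nu+1})^{-1/2},\ h_j^\gamma(nL)^{-1/4}\big\}. \tag{17}$$

* If $\gamma<0$, both entries grow geometrically in $j$. The sum is of order $a_J\asymp(nL)^{-(s-\nu)/(2s+1)}$.
* If $\gamma>0$, the terms decay geometrically on both sides of the scale with $h_j^{2s+1}\asymp\min\{1,L/n\}$. The term at that scale is the stated rate.
* If $\gamma=0$, there are $O(\log n)$ terms, each $O((nL)^{-1/4})$, and $a_J\asymp(nL)^{-1/4}$.

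It remains to prove that $\mathcal R_\nu\gtrsim\max_{j\le J}a_j$.

### B.3. Lower bound in Theorem 2

Fix $j\le J$, and write $h=h_j$ and $\sigma=\sigma_j$. Take a nonzero smooth function $\varphi$ supported in $(0,1)$. For a sufficiently small $c_0>0$, all the curves
$$C_u(x)=\frac12-\frac x2+\frac{x^2}8+c_0h^s\sum_{k=0}^{1/h-1}u_k\,\varphi(x/h-k),\qquad\|u\|_\infty\le1,$$
belong to $\mathcal C_s$.

**The market.** Put $G=\min\{T,1+K+\lfloor H\rfloor\}$ and $L'=\lfloor T/G\rfloor$, so that $L'\asymp L$. Divide the dates into $G$ phases of length $L'$ or $L'+1$. Set
$$w=\min\{L',\lceil\sigma\sqrt L\rceil\}\asymp w_j,\qquad M=\lfloor L'/w\rfloor,\qquad\delta=c_1\sigma/\sqrt w.$$
Divide each phase into $M$ blocks with lengths between $w$ and $2w$. Since $w\gtrsim\sigma\sqrt L$, a small constant $c_1$ ensures $\delta\sqrt M\le1/16$.

Under $P$, each coordinate $u_k$ restarts from zero in every phase. It takes an independent symmetric step $\pm\delta$ at the start of each block, including the first. Once it leaves $(-1/4,1/4)$, it is stopped for the rest of the phase. In particular, $\|u\|_\infty\le1/2$.

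The martingale property can fail only at phase boundaries. Put $\min\{K,G-1\}$ of them into $\mathcal A$. At most $\lfloor H\rfloor$ boundaries remain. Define $Q$ by modifying each remaining transition as follows:

* with probability $1/2$, make the transition of $P$, whose mean is zero;
* with probability $1/2$, move from $u$ to $2u$ and stay there forever.

The new transition has mean $u$. Also $Q\ge2^{-\lfloor H\rfloor}P$, so $\mathrm{KL}(P\|Q)\le H$. Hence $P\in\mathcal P(\mathcal C_s,H,K)$.

**The Bayes risk.** Fix a phase, a coordinate $k$ and a block $i$. Let $\eta_1,\dots,\eta_M$ be the signs driving this walk, and add an unused independent sign $\eta_{M+1}$.

Let $E$ be the event that $\eta_i+\eta_{i+1}=0$ and that the walk stays in $[-1/8,1/8]$ before step $i$. Kolmogorov's inequality gives
$$P(E)\ge\tfrac12(1-64M\delta^2)\ge\tfrac38.$$
On $E$, the walk is not stopped at step $i$. Exchanging $\eta_i$ and $\eta_{i+1}$ preserves $E$ and the prior. It changes $u_k$ by $2\delta$ on block $i$ and changes nothing else.

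The two resulting data laws differ by shifts of size $O(\delta h^s)$ in $O(wnh)$ independent observations. By finite Fisher information, their squared Hellinger distance is
$$O(wnh^{2s+1}\delta^2)=O(c_1^2).$$
For small $c_1$, their total variation distance is at most $1/2$.

At each date of block $i$, the two $\nu$th derivatives are at $L^1$ distance of order $\delta h^{s-\nu+1}$ on $[kh,(k+1)h]$. The two-point inequality, averaged over $E$, shows that every estimator has expected loss at least a constant multiple of this on that interval. Summing over the $1/h$ intervals and averaging over dates gives
$$\mathcal R_\nu\gtrsim\delta h^{s-\nu}\asymp a_j.$$
Together with (17), this proves the theorem. $\square$

The mixture $(P+Q)/2$ is equivalent to $Q$ and has at least half the Bayes risk of $P$. The lower bound therefore remains valid if $Q$ in (2) is required to be equivalent to the market law.

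## References

1. Y. Aït-Sahalia, J. Duarte. Nonparametric option pricing under shape restrictions. *J. Econometrics*, 2003.
2. Y. Aït-Sahalia, A. Lo. Nonparametric estimation of state-price densities implicit in financial asset prices. *J. Finance*, 1998.
3. K. Back. Insider trading in continuous time. *Rev. Financial Studies*, 1992.
4. J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.*, 2020.
5. The Bass martingale as the maximum entropy martingale. Preprint, arXiv:2612.46621.
6. L. Brown, T. Cai, H. Zhou. Robust nonparametric estimation via wavelet median regression. *Ann. Statist.*, 2008.
7. G. Ciuperca, M. Maciak. Change-point detection in a linear model by adaptive fused quantile method. arXiv:1901.09607.
8. T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
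9. J. Dalderop. Nonparametric filtering of conditional state-price densities. *J. Econometrics*, 2020.
10. B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.*, 2010.
11. D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
12. E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.
13. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
14. D. Kramkov, W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.*, 1999.
15. M. Maciak. Quantile LASSO with changepoints in panel data models applied to option pricing. arXiv:1909.10271.
16. J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 1977.
17. M. Neumann, R. von Sachs. Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.*, 1997.
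18. A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164.
19. S. Pal, T.-K. L. Wong. The geometry of relative arbitrage. *Math. Financ. Econ.*, 2016.
20. J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.*, 1986.
21. J. Qian, L. Su. Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. *J. Econometrics*, 2016.
22. A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.
23. C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
24. V. Vovk. Competing with wild prediction rules. arXiv:cs/0512059.
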